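# Recovery Guarantees for Private Regression on Dependent Trajectories: User-Level Privacy Without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** User-level differential privacy protects all the data that one person contributes. When each of $m$ users holds $T$ samples, the squared error caused by privacy can fall by a factor of $T$. Existing proofs of this gain require a user's samples to be independent or weakly dependent. We show that regression needs no restriction on how the covariates depend on each other over time. For linear regression in dimension $d$, we give a polynomial-time private estimator with prediction error $\tilde O\big(\sigma^2d/(mT)+\sigma^2d^2/(m^2T\varepsilon^2)\big)$. With exogenous noise, it needs only a fourth-moment condition at each separate time and $\tilde O(d/\varepsilon)$ users, whatever the horizon, the condition number, or the size of the parameter. A lower bound matches the rate, up to logarithmic factors, for every covariate process. We also treat autoregressions with arbitrary roots and nonlinear models under pure privacy.

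## 1 INTRODUCTION

Medical histories, economic panels, and device logs contain many observations of each person. Protecting a person in such data means hiding an entire trajectory. Longer trajectories carry more information, but they also give each person more influence on the fitted model.

Two lines of theory address this tension. The first assumes that each user's samples are i.i.d. (Levy et al., 2021; Ghazi et al., 2023; Asi and Liu, 2024). A user's average gradient then concentrates at scale $T^{-1/2}$, and little noise is needed to hide it. The second allows weak dependence. Roth and Avella-Medina (2025) use log-Sobolev inequalities, and Sopa et al. (2026) aggregate per-user regressions under short-range dependence. Both lines rely on each trajectory being representative of the population.

To our knowledge, it has remained open whether the gain from long trajectories survives when that property fails. We settle this question for regression.

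**Why Dependence Is an Obstacle.** Two examples show what an estimator must handle.

*Example 1.* Let a user's covariate $x\sim\mathcal N(0,I_d)$ stay constant in time, with fresh noise of variance $\sigma^2$ in each response. The user's own regression has rank one. The user's average gradient at $\theta$ has total variance $(d+1)\|\theta-\theta^*\|^2+d\sigma^2/T$, so it concentrates only if $\theta$ is already accurate. Averaging the responses repairs this extreme case, but that repair does not extend to slow drift or regime switches.

*Example 2.* Let $x_1\sim\mathcal N(0,I_2)$ and $x_t=\mathrm{diag}(2,1)x_{t-1}$. The pooled covariance has condition number of order $4^T/T$. Bounds for private gradient methods grow polynomially with the condition number (Varshney et al., 2022) and become vacuous. In dimension $d$, privately estimating the covariance to constant spectral accuracy takes about $d^{3/2}$ records (Narayanan, 2023).

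**Separating the Design From the Noise.** Our starting point is an idea that Peng et al. (2026) use for continual learning. They split the estimation error into a design term and a noise term. The design term needs only independence *across* trajectories, because a fourth-moment inequality at each time passes to the sum along a trajectory. The noise term benefits from every observation.

We show that the cost of privacy splits in the same way. A user's influence on least squares is governed by the user's leverage and by the user's score at the solution. The moment argument lets us cap leverage at order $d/m$ with little loss of information. The score at the solution is a noise term, so it gains the factor $T^{-1/2}$ even when the covariates never mix. The main work is to make this sensitivity bound safe on *all* datasets, in polynomial time and without releasing the covariance.

**Implications for Private Regression.** We obtain three recovery guarantees.

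- For exogenous covariates with four moments, an efficient estimator attains the minimax rate up to logarithmic factors (Section 3.2). Even at $T=1$, it improves the sample requirement of Brown et al. (2024).
- For sub-Gaussian covariates that react to past responses, the same estimator attains the same rate up to one more logarithm (Section 3.3).
- For nonlinear models, a generally inefficient estimator retains the factor $1/T$ with both feedback and heavy-tailed covariates, under pure privacy (Section 3.4).

## 2 PROBLEM SETUP

### 2.1 Data Model, Privacy, and Samples

**Data Model.** There are $m$ independent users, not necessarily identically distributed. User $i$ is observed at a fixed set of times $\mathcal M_i\subset[T]$, with

$$y_{ti}=\langle\theta^*,x_{ti}\rangle+v_{ti},\qquad t\in\mathcal M_i .$$

The parameter $\theta^*\in\mathbb R^d$ is unrestricted. Stack the user's observations as $y_i=X_i\theta^*+v_i$, and define

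$$G_i=X_i^\top X_i,\qquad \xi_i=X_i^\top v_i,\qquad \Gamma=\sum_{i=1}^m\mathbb E G_i .$$

We measure error by $\|\theta-\theta^*\|_\Gamma^2$, where $\|u\|_M^2=u^\top Mu$. For identically distributed complete trajectories, this is $mT$ times the prediction error

$$\mathcal E(\theta)=\frac1T\sum_{t=1}^T\mathbb E\langle\theta-\theta^*,x_t\rangle^2 .$$

**Privacy.** Two datasets $D,D'$ are *neighbors* if they differ in one user's entire record. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-private* if

$$\mathbb P(\mathcal A(D)\in S)\le e^\varepsilon\,\mathbb P(\mathcal A(D')\in S)+\delta$$

for all neighbors and all events $S$. This must hold whether or not the data follow the model. Algorithms may return a failure symbol $\bot$.

### 2.2 Motivation and Context

**Trajectory Context.** Without privacy, Tu et al. (2024) showed that order $d$ independent trajectories suffice for least squares to attain the i.i.d. rate. Peng et al. (2026) treat nonlinear predictors and incomplete trajectories. We borrow their moment argument (Lemma 2(a)) and their measure of coverage by the least observed time.

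**Privacy Context.** Adding noise shaped by a stable, unreleased covariance estimate follows Brown et al. (2023, 2024) and Kuditipudi et al. (2023). Testing stability before release is due to Dwork and Lei (2009). Shrinking clipping radii appear in Varshney et al. (2022). Our iteration shrinks them without adding noise along the way, so its length has no privacy cost.

**Robust Statistics Context.** Our weights solve a scatter equation of the type studied by Maronna (1976). They are also related to the leverage-reducing weights of Cohen et al. (2015). We prove a trace-norm stability bound for these weights, under a condition that can be tested privately.

## 3 THEORETICAL CONTRIBUTIONS

### 3.1 Notations and Technical Assumptions

**Notations.** The symbols $c,C,O(\cdot)$, and $\lesssim$ involve only universal constants. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the trace norm. The privacy parameters satisfy $0<\varepsilon\le1$ and, outside Section 3.4, $0<\delta\le1/4$. The failure probability is $\beta\in(0,1/2]$, and $L=\ln(m/\beta)$.

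| Assumption | Content |
|---|---|
| 1 | No user dominates the expected design |
| 2 | Fourth moments are controlled at each separate time |
| 3 | The noise is exogenous |
| 4 | The noise is a martingale difference (an alternative to 3) |

**Assumption 1.** $\Gamma\succ0$, and $\mathbb EG_i\preceq\Gamma/n$ for every $i$.

Here $n$ is the effective number of users. Identically distributed records give $n=m$. If i.i.d. trajectories are partially observed, with $n_t\ge 1$ users seen at time $t$, one can take $n=\min_t n_t$.

**Assumption 2.** For some $\kappa\ge1$, all observed $(t,i)$, and all $a\in\mathbb R^d$,

$$\mathbb E\langle a,x_{ti}\rangle^4\le\kappa^2\big(\mathbb E\langle a,x_{ti}\rangle^2\big)^2 .$$

Both assumptions concern only the laws at single times. They hold for every coupling of those laws.

**Assumption 3.** $\mathbb E[e^{\langle a,v_i\rangle}\mid X_i]\le e^{\sigma^2\|a\|^2/2}$ for all $i$ and $a$.

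This allows serially correlated noise. For Gaussian noise, $\sigma^2$ bounds the operator norm of its covariance.

**Assumption 4.** Each user has a filtration $(\mathcal F_t)$ such that $x_{ti}$ is $\mathcal F_{t-1}$-measurable, $v_{ti}$ is $\mathcal F_t$-measurable, and $\mathbb E[e^{av_{ti}}\mid\mathcal F_{t-1}]\le e^{\sigma^2a^2/2}$ for all real $a$.

### 3.2 Recovery Guarantee 1: Exogenous Covariates With Four Moments

The estimator has a leverage cap $\tau>0$ and a score radius $R>0$. For $M\succ0$, define

$$\ell_i(M)=\operatorname{tr}(M^{-1}G_i),\qquad w_i(M)=\frac{\tau}{\max\{\tau,\ell_i(M)\}},$$

$$\Phi(M)=\sum_iw_i(M)G_i,\qquad \Psi(M)=\sum_i\Big(1-\frac{2\ell_i(M)}\tau\Big)_+G_i .$$

The number $\gamma(M)=\lambda_{\min}(M^{-1/2}\Psi(M)M^{-1/2})$ measures how much of the design comes from users well below the cap.

**Step 1 (cap the leverage).** Start with $M=\sum_iG_i$. If $M$ or $\Psi(M)$ is singular, declare failure. If $\Phi(M)\succeq(1-\tau/d)M$, return $M$. Otherwise replace $M$ by $\Phi(M)$ and repeat these checks.

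**Step 2 (shrink the radius).** Using the returned $M$, set $w_i=w_i(M)$, $R_j=2^jR$, and

$$g_i(\theta)=w_iX_i^\top(y_i-X_i\theta),\qquad \operatorname{clip}_r(g)=g\min\{1,r/\|g\|_{M^{-1}}\}.$$

Let $\theta_{\rm LS}$ solve $\sum_ig_i(\theta)=0$. Let $J\ge0$ be the least integer with $R_J\ge\max_i\|g_i(\theta_{\rm LS})\|_{M^{-1}}$. Put $\theta_j=\theta_{\rm LS}$ for $j\ge J$, and for $j=J-1,\dots,0$ compute

$$\theta_j=\theta_{j+1}+M^{-1}\sum_i\operatorname{clip}_{R_j}\big(g_i(\theta_{j+1})\big).\tag{1}$$

Record $q=\max_{0\le j\le J}q_j$, where

$$q_j=\min\Big\{u\ge0:\ \#\{i:\|g_i(\theta_{j+1})\|_{M^{-1}}>uR_j\}\le u/\tau\Big\}.$$

**Step 3 (test and release).** Set $\iota=\min\{1,\max\{2(1-\gamma(M)),32q\}\}$, with $\iota=1$ if Step 1 failed. Draw a Laplace variable $\zeta$ of scale $1/(4\ln(1/\delta))$. If $\iota=1$ or $\iota+\zeta>3/4$, return $\bot$. Otherwise return

$$\hat\theta=\theta_0+sM^{-1/2}Z,\qquad Z\sim\mathcal N(0,I_d),\qquad s=\frac{C_\star R\sqrt{\ln(1/\delta)}}{\varepsilon},$$

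where $C_\star$ is a sufficiently large universal constant.

**Theorem 1.** *If $\tau\le c\varepsilon/\ln(1/\delta)$, the estimator is $(\varepsilon,\delta)$-private for every $R>0$. It terminates on every dataset. On rational inputs, it uses a number of real arithmetic operations polynomial in the input length and $1/\tau$.*

**Theorem 2.** *Suppose Assumptions 1, 2, and 3 hold, and*

$$n\ge C\kappa^2d\Big(\frac{\ln(1/\delta)}\varepsilon+\ln\frac d\beta\Big).\tag{2}$$

*Take $\tau=80\kappa^2d/n$ and $R=C\sigma\sqrt{\tau L}$. With probability at least $1-\beta-\delta$, the estimator returns a vector satisfying*

$$\|\hat\theta-\theta^*\|_\Gamma^2\lesssim\sigma^2\Big(d+\ln\frac1\beta\Big)\Big(1+\frac{\kappa^2dL\ln(1/\delta)}{n\varepsilon^2}\Big).\tag{3}$$

**Dependence on the Horizon.** For identically distributed complete trajectories and constant $\kappa,\beta$, the bound becomes

$$\mathcal E(\hat\theta)\lesssim\frac{\sigma^2d}{mT}+\frac{\sigma^2d^2\ln m\,\ln(1/\delta)}{m^2T\varepsilon^2}.$$

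Both terms gain the full factor $1/T$. The requirement (2) does not involve $T$, $\|\theta^*\|$, or the condition number of $\Gamma$, even logarithmically.

**Optimality.** No dependence structure, including independence, permits a substantially better rate.

**Theorem 3.** *Fix any law of covariate trajectories with finite second moments and $\Gamma\succ0$. Let the users be i.i.d., with i.i.d. $\mathcal N(0,\sigma^2)$ noise independent of the covariates. If $\delta\le\varepsilon^2/d$, then for every $(\varepsilon,\delta)$-private estimator there is a $\theta^*$ such that, with probability at least $c$, the estimator returns $\bot$ or*

$$\|\hat\theta-\theta^*\|_\Gamma^2\ge c\,\sigma^2\Big(d+\frac{d^2}{m\varepsilon^2}\Big).$$

**Condition on the Number of Users.** Linear dependence on $d$ in (2) is necessary. In Example 1, fewer than $d$ users cannot identify $\theta^*$ at any horizon. We do not claim that the remaining factors in (2) are optimal.

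*Remark 1.* The closest work on longitudinal regression is Sopa et al. (2026), who also develop private inference. For estimation, Theorem 2 removes short-range dependence from the requirements on the covariates. It also applies when no user's design has full rank.

*Remark 2.* At $T=1$, with constant $\kappa$ and $\beta$, Theorem 2 gives $\mathcal E(\hat\theta)\le\alpha^2\sigma^2$ from

$$\tilde O\Big(\frac d{\alpha^2}+\frac{d\sqrt{\ln(1/\delta)}}{\alpha\varepsilon}+\frac{d\ln(1/\delta)}\varepsilon\Big)$$

samples. For Gaussian covariates, Brown et al. (2024) obtain the first two terms together with $d\ln^2(1/\delta)/\varepsilon^2$. We reduce that last term and need only four moments. Other estimators that avoid the condition number take exponential time (Liu et al., 2022) or order $d^2$ samples (Anderson et al., 2025), although they also provide robustness.

### 3.3 Recovery Guarantee 2: Feedback From Past Responses

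When covariates react to earlier noise, weights computed from a whole trajectory can introduce bias. Light tails let us choose a cap that no user is likely to reach.

**Theorem 4.** *Suppose Assumptions 1, 2, and 4 hold, and*

$$\mathbb E\exp\Big(\frac{\langle a,x_{ti}\rangle^2}{\kappa\,\mathbb E\langle a,x_{ti}\rangle^2}\Big)\le2\tag{4}$$

*whenever the denominator is nonzero. Suppose $n$ is at least $L$ times the right side of (2). Take $\tau=80\kappa^2dL/n$ and $R=C\sigma\sqrt{\tau L}$. With probability at least $1-\beta-\delta$, the center $\theta_0$ is the pooled ordinary least squares estimator, and (3) holds with $L^2$ in place of $L$.*

*Example 3.* Let the users follow a common autoregression of order $d$, with i.i.d. centered Gaussian innovations and a common nondegenerate centered Gaussian initial law. The covariates are the last $d$ responses. They are Gaussian at each time, so (4) and Assumption 2 hold with $\kappa=3$. Theorem 4 therefore applies with the same constants to stable, unit, and explosive roots.

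### 3.4 Recovery Guarantee 3: Nonlinear Models and Pure Privacy

Now let users hold i.i.d. complete trajectories with $y_t=f^*(x_t)+v_t$, under Assumption 4. Let $\mathcal H$ be a finite class containing some $f^\circ$ with $\|f^\circ-f^*\|_\infty\le\eta$. Assume that

$$\mathbb E h(x_t)^4\le\kappa^2\big(\mathbb Eh(x_t)^2\big)^2\qquad\text{for all }t\text{ and all }h=f-f^\circ,\ f\in\mathcal H .$$

**Theorem 5.** *Put $p=\ln(4|\mathcal H|/\beta)$, $\Lambda=2+\sqrt{2\ln m}$, and*

$$\rho=C\kappa^2\Big(\sigma\sqrt{\frac pm}+\frac{\sigma p\Lambda}{m\varepsilon}+\eta\sqrt T\Big).$$

*If $\rho\le\sigma$, there is an $(\varepsilon,0)$-private estimator such that, with probability at least $1-\beta$,*

$$\frac1T\sum_t\mathbb E\big(\hat f(x_t)-f^*(x_t)\big)^2\lesssim\kappa^4\Big(\frac{\sigma^2p}{mT}+\frac{\sigma^2p^2\Lambda^2}{m^2T\varepsilon^2}+\eta^2\Big).$$

For a bounded $k$-parameter family that is Lipschitz in the supremum norm, take $\mathcal H$ to be a net at scale $\eta=\sigma/\sqrt{mT}$. Then $p=\tilde O(k)$. The estimator uses pairwise comparisons, as in private hypothesis selection (Bun et al., 2019). Each comparison weights an observation using only the covariates seen so far, which keeps the noise centered under feedback.

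## 4 CONCLUSION

The benefit of long trajectories in private regression comes from the noise in the responses. Once there are enough independent users, dependence among a user's covariates changes the linear minimax rate by at most logarithmic factors.

Several limitations remain. Our accuracy guarantees require valid bounds on $\sigma$, $\kappa$, and $n$, although privacy does not. The upper and lower bounds differ by logarithms and by their dependence on $\kappa$. Our efficient estimator handles heavy-tailed covariates and feedback separately, and we leave open how to handle both at the same rate in polynomial time.

## References

- Anderson, Bakshi, Majid, and Tiegel (2025). Sample-optimal private regression in polynomial time. *STOC*.
- Asi and Liu (2024). User-level differentially private stochastic convex optimization: Efficient algorithms with optimal rates. *AISTATS*.
- Brown, Hayase, Hopkins, Kong, Liu, Oh, Perdomo, and Smith (2024). Insufficient statistics perturbation: Stable estimators for private least squares. *COLT*.
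- Brown, Hopkins, and Smith (2023). Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. *COLT*.
- Bun, Kamath, Steinke, and Wu (2019). Private hypothesis selection. *NeurIPS*.
- Cai, Wang, and Zhang (2023). Score attack: A lower bound technique for optimal differentially private learning. arXiv preprint.
- Cohen, Lee, Musco, Musco, Peng, and Sidford (2015). Uniform sampling for matrix approximation. *ITCS*.
- de la Peña, Lai, and Shao (2009). *Self-Normalized Processes*. Springer.
- Dwork and Lei (2009). Differential privacy and robust statistics. *STOC*.
- Ghazi, Kamath, Kumar, Manurangsi, Meka, and Zhang (2023). User-level differential privacy with few examples per user. *NeurIPS*.
- Kuditipudi, Duchi, and Haque (2023). A pretty fast algorithm for adaptive private mean estimation. *COLT*.
- Levy, Sun, Amin, Kale, Kulesza, Mohri, and Suresh (2021). Learning with user-level privacy. *NeurIPS*.
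- Liu, Kong, and Oh (2022). Differential privacy and robust statistics in high dimensions. *COLT*.
- Maronna (1976). Robust M-estimators of multivariate location and scatter. *Annals of Statistics*.
- McSherry and Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- Narayanan (2023). Better and simpler lower bounds for differentially private statistical estimation. arXiv preprint.
- Peng, Tadipatri, Xu, Eaton, and Vidal (2026). Recovery guarantees for continual learning of dependent tasks: Memory, data-dependent regularization, and data-dependent weights. arXiv preprint.
- Roth and Avella-Medina (2025). Differential privacy with dependent data. arXiv preprint.
- Sopa, Avella Medina, and Rush (2026). Differentially private inference for longitudinal linear regression. arXiv:2601.10626.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
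- Tu, Frostig, and Soltanolkotabi (2024). Learning from many trajectories. *JMLR*.
- Varshney, Thakurta, and Jain (2022). (Nearly) optimal private linear regression for sub-Gaussian data via adaptive clipping. *COLT*.
- Zhang, Tuo, Ding, Ma, and Wang (2026). On the limits of sparse linear model with shuffled differential privacy. arXiv:2610.32822.

# Supplementary Materials

Throughout, $\tau$ is below a sufficiently small universal constant. The estimator is equivariant under invertible linear changes of the covariates, so we may choose coordinates in which $M=I$ or $\Gamma=I$. In Section A, primes refer to a neighboring dataset that differs in user 1. We write $A_i=w_iG_i$, so $\operatorname{tr}(M^{-1}A_i)\le\tau$.

## A Proof of Theorem 1

**Termination.** The maps $\Phi$ and $\Psi$ are monotone in the positive semidefinite order, and $\Psi(M)\preceq\Phi(M)\preceq\sum_iG_i$. Thus the iterates of Step 1 decrease, and any returned matrix satisfies

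$$(1-\tau/d)M\preceq\Phi(M)\preceq M.\tag{5}$$

Each update multiplies the determinant by at most $1-\tau/d$. The updated matrix dominates $\sum_{i:\ell_i(M)<\tau/2}G_i$, which is nonsingular because $\Psi(M)$ is. Hence the number of updates is at most

$$\frac d\tau\ln\frac{\det\sum_iG_i}{\min_S\det\sum_{i\in S}G_i},$$

where the minimum is over nonsingular subset sums. For rational data, clearing denominators makes this minimum at least one, so the logarithm is polynomial in the input length.

The weighted residual sum of squares at $\theta_{\rm LS}$ is at most $\sum_k\|y_k\|^2$. Therefore $\|g_i(\theta_{\rm LS})\|_{M^{-1}}^2\le\tau\sum_k\|y_k\|^2$, and $J$ is also polynomial in the input length.

**The Test.** If $\iota<1$, Propositions 1 and 2 below give $\iota'\le\iota+O(\tau)$. Applying this to whichever dataset has the smaller value shows that $|\iota-\iota'|=O(\tau)$ for all neighbors. For small $c$, this difference is at most $\varepsilon/2$ times the Laplace scale.

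Suppose one dataset has $\iota=1$. It always returns $\bot$, while its neighbor passes with probability at most

$$e^{\varepsilon/2}\,\mathbb P(\zeta\le-1/4)=e^{\varepsilon/2}\delta/2\le\delta .$$

The output laws are then within total variation $\delta$. If both values are below one, the probabilities of each test outcome agree within a factor $e^{\varepsilon/2}$.

**The Release.** In the latter case, take $M=I$ and $a=(\theta_0-\theta_0')/s$. The propositions give $\|M'-I\|_*=O(\tau)$ and $\|a\|=O(R/s)$. At the point $\theta_0+sZ$, the logarithm of the ratio of the two Gaussian densities is

$$\tfrac12Z^\top(M'-I)Z+a^\top M'Z+\tfrac12a^\top M'a-\tfrac12\ln\det M'.$$

Apply Lemma 3 to $|M'-I|^{1/2}Z$ and a Gaussian tail bound to the linear term. With probability at least $1-\delta$, the expression is at most

$$O\Big(\tau\ln\frac1\delta+\frac Rs\sqrt{\ln\frac1\delta}+\frac{R^2}{s^2}\Big)\le\frac\varepsilon2 .$$

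The same holds with the datasets exchanged. The Gaussian laws are thus $(\varepsilon/2,\delta)$-indistinguishable, and composing with the test proves the theorem. ∎

### A.1 Proposition 1 and Its Proof

Users with $\ell_i(M)\le\tau/2$ keep weight one when $M$ is multiplied by any $a\ge1/2$. Comparing the coefficients of each $G_i$ therefore gives

$$\begin{aligned}\Phi(aM)&\preceq a\Phi(M)-(a-1)\Psi(M)&&\text{for }a\ge1,\\ \Phi(aM)&\succeq a\Phi(M)+(1-a)\Psi(M)&&\text{for }1/2\le a\le1.\end{aligned}\tag{6}$$

**Proposition 1.** *Suppose Step 1 returns $M$ with $\gamma(M)\ge1/2$, and choose coordinates with $M=I$. Then Step 1 succeeds on the neighboring dataset, and*

$$\|M'-I\|_*=O(\tau),\qquad \gamma'(M')\ge\gamma(M)-O(\tau).$$

*Moreover, the relative changes $r_i=w_i'/w_i-1$ satisfy*

$$\max_{i\ne1}|r_i|=O(\tau),\qquad\sum_{i\ne1}|r_i|=O(1).$$

*Proof.* Every summand of $\Phi(P)$ or $\Psi(P)$ is at most $\tau P$. Together with (5), (6), and $\Psi(I)\succeq I/2$, this gives

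$$\Phi'((1+4\tau)I)\preceq(1+4\tau)I,\qquad \Phi'((1-4\tau)I)\succeq(1-4\tau)I .$$

Iterating $\Phi'$ from the upper matrix thus decreases to a fixed point $M^\circ$ between the two.

Consider any $P$ with $\|P-I\|=O(\tau)$. For $i\ne1$, we have $\ell_i(P)=(1+O(\tau))\ell_i(I)$. The coefficient of $G_i$ in $\Psi$ changes by $O(\tau)$, and it changes only if $\ell_i(I)\le\tau$. The matrices $G_i$ of those users sum to at most $I$. Accounting also for user 1, we obtain

$$\gamma'(P)\ge\gamma(I)-O(\tau).$$

Apply this with $P=M^\circ$. Lemma 1 then shows that Step 1 succeeds and $\|M'-I\|=O(\tau)$. Applying it with $P=M'$ proves the claim about $\gamma'$. The bound on the leverages also gives $|r_i|=O(\tau)$.

It remains to pass from operator norm to trace norm. Put $H=M'^{-1}-I$, $\ell_i=\ell_i(I)$, and $\ell_i'=\ell_i(M')$. For $i\ne1$,

$$|r_i|\le\frac{|\ell_i'-\ell_i|}{\max\{\tau,\ell_i'\}}\le\frac{1+O(\tau)}\tau\operatorname{tr}(|H|A_i).$$

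Also $r_i=0$ if $\ell_i\le\tau/2$. The remaining $A_i$ sum to at most $\Phi(I)-\Psi(I)\preceq I/2$. Hence

$$\tau\sum_{i\ne1}|r_i|\le\big(\tfrac12+O(\tau)\big)\|H\|_*.\tag{7}$$

On the other hand, $\Phi'(M')-\Phi(I)=\sum_{i\ne1}r_iA_i+A_1'-A_1$. Using (5) for both datasets gives

$$\|M'-I\|_*\le\tau\sum_{i\ne1}|r_i|+O(\tau).$$

Since $\|H\|_*\le(1+O(\tau))\|M'-I\|_*$, substituting (7) and rearranging gives $\|M'-I\|_*=O(\tau)$. Then (7) gives $\sum_{i\neq1}|r_i|=O(1)$. ∎

**Lemma 1.** *If $\Phi(M^\circ)=M^\circ\succ0$ and $\gamma(M^\circ)\ge1/4$, then Step 1 returns a matrix with $M^\circ\preceq M\preceq(1+8\tau/d)M^\circ$.*

*Proof.* By monotonicity, every iterate dominates $M^\circ$. Its image under $\Psi$ dominates $\Psi(M^\circ)\succ0$, so Step 1 does not fail. Let $a\ge1$ be the least number with $M\preceq aM^\circ$. By (5) and (6),

$$(1-\tau/d)M\preceq\Phi(aM^\circ)\preceq\big(a-(a-1)/4\big)M^\circ .$$

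Minimality gives $(a-1)/4\le a\tau/d$, which implies the claim. ∎

### A.2 Proposition 2 and Its Proof

**Proposition 2.** *In the setting of Proposition 1, suppose also that $q\le1/32$. Then $\|\theta_0'-\theta_0\|=O(R)$ and $q'\le q+O(\tau)$.*

*Proof.* Recursion (1) holds for every $j\ge0$, because nothing is clipped when $j\ge J$. Also $q=\sup_{j\ge0}q_j$, because $q_j$ is nonincreasing for $j\ge J$. We may therefore compare the two runs at all levels, even if $J\ne J'$. Define

$$B_j=\{i:\|g_i(\theta_{j+1})\|>R_j/32\},\qquad\text{so that }\tau|B_j|\le1/32 .$$

For every set $B$ of users, (5) gives

$$\Big\|I-\sum_{i\notin B}A_i\Big\|\le\tau+\tau|B|.\tag{8}$$

*Step sizes.* Let $u_j=\theta_j-\theta_{j+1}$. Outside $B=B_j\cup B_{j+1}$, no clipping occurs at either level, and $g_i(\theta_{j+1})=g_i(\theta_{j+2})-A_iu_{j+1}$. Subtracting consecutive instances of (1) yields

$$\|u_j\|\le(\tau+\tau|B|)\|u_{j+1}\|+3|B|R_j\le\tfrac14\|u_{j+1}\|+\frac{R_j}{4\tau}.$$

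Since $u_j=0$ for large $j$, downward induction gives $\|u_j\|\le R_j/(2\tau)$.

*Differences between runs.* Let $z_j=\theta_j'-\theta_j$. We prove $\|z_j\|\le C_1R_j$ by downward induction, for a universal $C_1$ chosen below, assuming $C_1\tau\le1/8$. The claim holds for large $j$, where $z_j$ is constant and $R_j\to\infty$.

Assume it at level $j+1$. Write $z=z_{j+1}$ and $g_i=g_i(\theta_{j+1})$, so that $\tau\|z\|\le R_j/4$. For $i\ne1$, we have $g_i'(\theta_{j+1}')=(1+r_i)(g_i-A_iz)$. Consequently,

$$\|g_i'(\theta_{j+1}')\|_{M'^{-1}}\le(1+O(\tau))\big(\|g_i\|+\tau\|z\|\big).\tag{9}$$

We compare the clipped scores in three groups.

1. If $i\notin B_j\cup\{1\}$, neither score is clipped, by (9). Their difference is $-A_iz+r_i(g_i-A_iz)$. The terms containing $r_i$ have total norm $O(R_j)$, because $\sum_{i\ne1}|r_i|=O(1)$.
2. If $i\in B_j\setminus\{1\}$, changing the weight and the norm multiplies $\operatorname{clip}_{R_j}(g_i-A_iz)$ by $1+O(\tau)$. Euclidean clipping is nonexpansive, so the clipped scores differ by at most $\tau\|z\|+O(\tau R_j)$. These users contribute at most $\|z\|/32+O(R_j)$ in total.
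3. User 1 contributes $O(R_j)$.

The sum of the primed clipped scores is therefore

$$u_j-\sum_{i\notin B_j\cup\{1\}}A_iz+b,\qquad\text{where }\|b\|\le\|z\|/32+O(R_j).$$

This sum has norm $O(R_j/\tau)$, so multiplication by $M'^{-1}$ changes it by $O(R_j)$. Using (8), we conclude that

$$\|z_j\|\le\big(2\tau+\tfrac1{16}\big)\|z\|+C_2R_j\le(C_1/2+C_2)R_j .$$

The constant $C_2$ does not depend on $C_1$. Taking $C_1=2C_2$ closes the induction.

Finally, (9) shows that at each level all but $q/\tau+1$ users have primed score norm at most $(q+O(\tau))R_j$. Thus $q'\le q+O(\tau)$. ∎

## B Proofs of Theorems 2 and 4

The sample size conditions ensure that Theorem 1 and Proposition 3 below apply. Work on the event of Proposition 3. It suffices to show that, outside a further event of probability $\beta/2$,

$$\|\theta_{\rm LS}-\theta^*\|_M^2\lesssim\sigma^2\Big(d+\ln\frac1\beta\Big),\qquad\max_i\|g_i(\theta_{\rm LS})\|_{M^{-1}}^2\lesssim\sigma^2\tau L.\tag{10}$$

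Indeed, a large enough constant in $R$ then makes every score norm at most $R/64$. Hence $J=0$, $\theta_0=\theta_{\rm LS}$, and $\iota\le1/2$. The test fails with probability at most $\delta/2$. Except with probability $\beta/4$, the added noise has squared $M$-norm $O(s^2(d+\ln(1/\beta)))$. Substituting $s$ and using $0.9\Gamma\preceq M$ gives the stated bounds.

Write $\Delta=\theta_{\rm LS}-\theta^*$.

**Proof of (10) for Theorem 2.** Condition on all covariates, which fixes $M$ and the weights, and take $M=I$. Then

$$\Delta=\Phi(I)^{-1}\sum_iw_i\xi_i,\qquad g_i(\theta_{\rm LS})=w_i\xi_i-A_i\Delta .$$

We have $w_i^2G_i\preceq A_i$, $\Phi(I)^{-1}\preceq2I$, and $2A_i^2\preceq A_i$. By Assumption 3 and independence of the users, each of the pairs

$$(\Delta,2I),\qquad(w_i\xi_i,A_i),\qquad(A_i\Delta,A_i)$$

satisfies the hypothesis of Lemma 3. Since $\operatorname{tr}A_i\le\tau$, that lemma and a union bound give (10). ∎

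**Proof of (10) for Theorem 4.** Take $\Gamma=I$ and $u=\ln(32m/\beta)\le6L$. By Lemma 2(b), except with probability $\beta/16$,

$$\operatorname{tr}G_i\le\kappa du/n\le\tau/2\qquad\text{for all }i.$$

As $M\succeq0.9I$, all weights equal one. Thus $\theta_{\rm LS}$ is ordinary least squares, and $G=\sum_iG_i=\Phi(M)$ lies between $0.9I$ and $1.2I$.

Iterated conditioning under Assumption 4 shows that $(\xi_i,G_i)$ satisfies the hypothesis of Lemma 3. By independence, so does $(\sum_i\xi_i,G)$. Excluding a further probability $\beta/4$, we get

$$\Big\|\sum_i\xi_i\Big\|^2\lesssim\sigma^2\Big(d+\ln\frac1\beta\Big),\qquad\max_i\|\xi_i\|^2\lesssim\sigma^2\tau L .$$

This proves the first part of (10).

For the second part, let $\Delta_i=(G-G_i)^+\sum_{k\ne i}\xi_k$, which is independent of user $i$. On the events above, $G-G_i\succeq I/2$ and $\|\Delta_i\|^2\lesssim\sigma^2(d+L)$. The normal equations give

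$$g_i(\theta_{\rm LS})=(I-G_iG^{-1})(\xi_i-G_i\Delta_i).$$

Apply Lemma 2(b) conditionally on the other users, with $B=\Delta_i\Delta_i^\top$. Except with probability $\beta/16$, for every $i$,

$$\|G_i\Delta_i\|^2\le\tau\,\Delta_i^\top G_i\Delta_i\le\frac{\tau\kappa u}n\|\Delta_i\|^2\lesssim\sigma^2\tau L .$$

The last step uses $\kappa(d+L)\lesssim n$. This completes (10). ∎

### B.1 Proposition 3 and Its Proof

**Proposition 3.** *Suppose Assumptions 1 and 2 hold and $80\kappa^2d/n\le\tau\le c/\ln(d/\beta)$. With probability at least $1-\beta/4$, Step 1 succeeds and*

$$0.9\Gamma\preceq\Phi(M)\preceq M\preceq1.2\Gamma,\qquad\gamma(M)\ge3/4 .$$

*Proof.* Take $\Gamma=I$. Expand the trace in an orthonormal basis, and apply Cauchy–Schwarz and Lemma 2(a). For every $a$,

$$\mathbb E\big[\operatorname{tr}(G_i)\,a^\top G_ia\big]\le\kappa^2\operatorname{tr}(\mathbb EG_i)\,a^\top(\mathbb EG_i)a\le\frac{\kappa^2d}n\,a^\top(\mathbb EG_i)a .$$

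Summing over users gives

$$\mathbb E\Psi(I/2)\succeq\Big(1-\frac{4\kappa^2d}{n\tau}\Big)I\succeq0.95I .$$

Also $\mathbb E\Phi(2I)\preceq I$. Both matrices are sums of independent positive semidefinite terms of norm at most $2\tau$. By Lemma 4, with probability at least $1-\beta/4$, we have $\Psi(I/2)\succeq0.9I$ and $\Phi(2I)\preceq1.1I$.

On this event, monotonicity gives

$$0.9I\preceq\Psi(P)\preceq\Phi(P)\preceq1.1I\qquad\text{whenever }I/2\preceq P\preceq2I .$$

Iterating $\Phi$ from $2I$ yields a fixed point $M^\circ$ between $0.9I$ and $1.1I$, with $\gamma(M^\circ)\ge9/11$. Lemma 1 places the returned $M$ between $0.9I$ and $1.2I$. The last display, applied at $P=M$, and (5) give the remaining claims. ∎

## C Proof of Theorem 3

We use the score attack of Cai et al. (2023). Zhang et al. (2026) give a user-level version for i.i.d. samples. The argument below uses only the covariance of a user's score, so it applies to any covariate process.

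Take $\Gamma=I$, put $r^2=\sigma^2(d+d^2/(m\varepsilon^2))$, and draw $\theta\sim\mathcal N(0,r^2I/d)$. We first show that every private vector-valued estimator satisfies

$$\alpha^2:=\mathbb E\|\hat\theta-\theta\|^2\ge r^2/128.\tag{11}$$

We may assume $\alpha\le r/2$. The scores $S_i=\xi_i/\sigma^2$ are independent and centered, with covariance $I/(m\sigma^2)$. The posterior of $\theta$ is Gaussian, and the gradient of its log density is $U=\sum_iS_i-d\theta/r^2$. Integration by parts under the posterior gives $\mathbb E\langle\hat\theta-\theta,U\rangle=d$. The prior term contributes at most $\alpha d/r$ in absolute value, so

$$\sum_i\mathbb E\langle\hat\theta-\theta,S_i\rangle\ge d/2.\tag{12}$$

Cauchy–Schwarz now gives $\alpha\ge\sigma\sqrt d/2$.

Next replace user $i$ by a fresh copy drawn under $\theta$, and call the resulting output $\hat\theta'$. Then $\hat\theta'-\theta$ is independent of $S_i$. Given $\theta$ and both datasets, let $\pi,\pi'$ be the output densities with respect to a common measure. Pointwise,

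$$|\pi-\pi'|\le(e^\varepsilon-1)\pi'+(\pi-e^\varepsilon\pi')_++(\pi'-e^\varepsilon\pi)_+ .$$

By privacy, each positive part has mass at most $\delta$. They are dominated by $\pi$ and $\pi'$, respectively. Since $\mathbb E\langle\hat\theta'-\theta,S_i\rangle=0$, Cauchy–Schwarz gives

$$\mathbb E\langle\hat\theta-\theta,S_i\rangle\le2\varepsilon\,\mathbb E|\langle\hat\theta'-\theta,S_i\rangle|+2\alpha\sqrt{\delta\,\mathbb E\|S_i\|^2}\le\frac{4\varepsilon\alpha}{\sigma\sqrt m}.$$

With (12), this yields $\alpha\ge\sigma d/(8\varepsilon\sqrt m)$. The two bounds on $\alpha$ prove (11).

Now suppose that, for every $\theta$, some private estimator has squared error below $cr^2$ with probability greater than $1-c$. Replace its output by zero whenever it is $\bot$ or has norm above $Kr$. This preserves privacy. Since $\mathbb E\|\theta\|^4\le3r^4$, the resulting Bayes risk is at most

$$r^2\Big(c+(K+2)^2\sqrt c+\frac3{(K-1)^2}\Big).$$

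Choosing $K$ large and then $c$ small contradicts (11). ∎

## D Proof of Theorem 5

For $f,f'\in\mathcal H$ and one user, define

$$h_t=f(x_t)-f'(x_t),\qquad V_t=\sum_{k\le t}h_k^2,\qquad a_t=\frac{\rho h_t}{\sigma(\rho^2+V_t)} .$$

Let $W_i(f,f')$ be user $i$'s value of

$$\sum_ta_t\Big(y_t-\frac{f(x_t)+f'(x_t)}2\Big),$$

truncated to $[-\Lambda,\Lambda]$. Then $W_i(f,f')=-W_i(f',f)$. The score $Q(f)=\max_{f'}\sum_iW_i(f',f)$ changes by at most $2\Lambda$ between neighbors.

Sample $\hat f$ with probability proportional to $\exp(-\varepsilon Q(f)/(4\Lambda))$. This is the exponential mechanism (McSherry and Talwar, 2007), so it is $(\varepsilon,0)$-private. Summing the probabilities of the other candidates shows that, with probability at least $1-\beta/4$,

$$Q(\hat f)\le Q(f^\circ)+4\Lambda p/\varepsilon.\tag{13}$$

Fix the pair $(f^\circ,f)$. The coefficients $a_t$ are predictable, and

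$$\sum_ta_t^2\le\frac{\rho^2}{\sigma^2}\sum_t\Big(\frac1{\rho^2+V_{t-1}}-\frac1{\rho^2+V_t}\Big)\le\frac1{\sigma^2}.$$

Thus $N=\sum_ta_tv_t$ is centered and sub-Gaussian with variance proxy one. The approximation error contributes at most $\eta'=\eta\sqrt T/\sigma$ in absolute value. The drift satisfies

$$\frac12\sum_ta_th_t\ge Y:=\frac\rho{2\sigma}\cdot\frac{V_T}{\rho^2+V_T}\in[0,1/2].$$

Consequently $W_i(f^\circ,f)\ge\min\{N_i,\Lambda-1\}+Y_i-\eta'$.

The truncated noise has sub-Gaussian norm $O(1)$. Its mean is at least $-\int_{\Lambda-1}^\infty e^{-u^2/2}\,du\ge-1/m$. Concentration across users and a union bound show that, with probability at least $1-\beta/2$,

$$\sum_iW_i(f^\circ,f)\ge m\,\mathbb EY-b\quad\text{for all }f\in\mathcal H,\qquad b=O(\sqrt{mp})+m\eta'.$$

Antisymmetry then gives $Q(f^\circ)\le b$.

Suppose $\mathbb EV_T\ge2\rho^2$. Minkowski's inequality gives $\mathbb EV_T^2\le\kappa^2(\mathbb EV_T)^2$, as in Lemma 2(a). By Paley–Zygmund, $\mathbb P(V_T\ge\rho^2)\ge1/(4\kappa^2)$, and hence

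$$Q(f)\ge\frac{m\rho}{16\kappa^2\sigma}-b .$$

For a large enough constant in $\rho$, this exceeds $b+4\Lambda p/\varepsilon$, so (13) excludes $f$. The prediction error of $\hat f$ is therefore at most $4\rho^2/T+2\eta^2$. ∎

## E Auxiliary Lemmas

Part (a) below is the moment argument of Peng et al. (2026). Part (b) is its exponential counterpart. Neither uses the joint law across time.

**Lemma 2.** *(a) Under Assumption 2, $\mathbb E(a^\top G_ia)^2\le\kappa^2(\mathbb E\,a^\top G_ia)^2$ for every $a$.*

*(b) Under (4), for every fixed $B\succeq0$ and $u>0$,*

$$\mathbb P\big(\operatorname{tr}(BG_i)>\kappa u\,\mathbb E\operatorname{tr}(BG_i)\big)\le2e^{-u}.$$

*Proof.* For (a), apply Minkowski's inequality in $L^2$ to $\sum_t\langle a,x_{ti}\rangle^2$.

For (b), write $\operatorname{tr}(BG_i)=\sum_kU_k$, where each $U_k$ is a squared linear form of one covariate, and discard terms of mean zero. The ratio $\sum_kU_k/\sum_k\mathbb EU_k$ is a convex combination of the ratios $U_k/\mathbb EU_k$. Convexity and (4) bound its exponential moment at $1/\kappa$ by two. Apply Markov's inequality. ∎

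**Lemma 3.** *Let $\xi$ and $G\succeq0$ be random, with $\mathbb E\exp(\langle a,\xi\rangle-\sigma^2a^\top Ga/2)\le1$ for every $a$. For all $b,u>0$,*

$$\mathbb P\big(\|G\|\le b,\ \|\xi\|^2>2\sigma^2(\operatorname{tr}G+2bu)\big)\le e^{-u}.$$

*Proof.* This is the method of mixtures (de la Peña et al., 2009). Averaging over $a\sim\mathcal N(0,I/(\sigma^2b))$ gives

$$\mathbb E\Big[\det(I+G/b)^{-1/2}\exp\Big(\frac{\xi^\top(G+bI)^{-1}\xi}{2\sigma^2}\Big)\Big]\le1 .$$

Apply Markov's inequality. Then use $\ln\det(I+G/b)\le\operatorname{tr}G/b$ and, when $\|G\|\le b$, the bound $(G+bI)^{-1}\succeq I/(2b)$. ∎

**Lemma 4 (Matrix Chernoff; Tropp, 2012).** *Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$, and let $0\le a\le1$.*

- *If $\mathbb EY\preceq\mu I$, then $\mathbb P(\lambda_{\max}(Y)\ge(1+a)\mu)\le d\,e^{-a^2\mu/(3b)}$.*
- *If $\mathbb EY\succeq\mu I$, then $\mathbb P(\lambda_{\min}(Y)\le(1-a)\mu)\le d\,e^{-a^2\mu/(2b)}$.*
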